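\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\grant}{\mathsf{grant}}
\newcommand{\call}{\mathsf{call}}
\newcommand{\req}{\mathsf{req}}
\newcommand{\Src}{\mathsf{Source}}
\newcommand{\Obs}{\mathit{Obs}}
\newcommand{\Gen}{\mathit{Gen}}
\newcommand{\inp}{\mathit{in}}

\title{Stabilization of Anonymous Information Agents in Networks of Unknown Size:
When Counting to Infinity Can Be Avoided}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An information agent in the sense of Dung, Hanh and Thang remembers only its
sensor readings and the latest messages of its neighbors. A system of such agents
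may never come to rest, as when distance vector routing counts to infinity. We ask
when a better program can prevent this. Our agents are anonymous, follow one
deterministic rule and know no bound on the size of the network. Messages may be
delayed, lost, duplicated, reordered and finitely often corrupted, provided that
fresh messages eventually replace old ones.

The answer depends on \emph{lassos}, that is, directed walks that visit some node
twice.
\begin{itemize}
\item For each $c$, one protocol stabilizes on all strongly connected networks in
which every node starts a lasso of length at most $c$. Its final messages have
polynomial size and give each agent everything that an anonymous agent can learn.
\item Consider any class of strongly connected networks with in- and out-degrees at
most $\Delta$ that contains a network with all in-degrees equal to $\Delta$. On such
a class a bound on lassos is also necessary, even for learning whether some agent
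senses a given fact.
\end{itemize}
For two-way links we also give a distance vector protocol whose messages consist of
three integers and which never counts to infinity.
\end{abstract}

\section{Introduction}

A router senses its own links and relies on its neighbors for everything else. When
a destination disappears, reports about it keep circulating, and the distances in
them grow without end. The known remedies for this \emph{counting to infinity} give
the routers something extra: a bound on the size of the network, names with which to
record paths, or memory in which to keep sequence numbers or the state of a
handshake.

Dung, Hanh and Thang \cite{DHT} studied the phenomenon for \emph{information
agents}. Such an agent applies an acyclic logic program to its observations and its
latest inputs, and periodically pushes the result to other agents. They
distinguished weak stabilization, where each belief is eventually correct, from
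stabilization, where the whole system also comes to rest. They proved that a
distributed program stabilizes if the part of its dependency graph relevant to
communication is finite and acyclic, and they showed that their model of the routing
protocol RIP stabilizes only weakly. From this they drew a pessimistic conclusion
about agents that depend on others for their information. They left delays and
transmission errors to future work.

Their example shows that one program fails. It leaves open whether \emph{every}
program for the same task must fail. If the agents have names or know a bound on the
size of the network, it need not. We therefore consider anonymous agents with no such
bound, and we allow delays and errors. A \emph{lasso} is a directed walk that visits
some node twice. Our results, all for strongly connected networks, are the following.

\begin{itemize}
\item If every node starts a lasso of length at most a known constant $c$, then every
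query that anonymous agents can answer at all is answered by a stabilizing protocol
(Theorem~\ref{thm:suff}). Two-way links give $c=2$.
\item If degrees are at most $\Delta$ and the protocol must also work on one network
with all in-degrees $\Delta$, then a bound on lassos is necessary. An observation
made at a node with no short lasso affects only a bounded number of agents
(Theorems~\ref{thm:nec} and~\ref{thm:main}). This applies, for instance, to one-way
rings and one-way tori.
\item On two-way networks, shortest path routing stabilizes with final messages of
$O(\log n)$ bits. If the destination is present and within distance $D$ of every
node, this takes $9D+2$ rounds (Theorem~\ref{thm:route}).
\end{itemize}

Self-stabilization goes back to Dijkstra \cite{Dij}. General constructions for
anonymous networks are known when processors have memory and either work
synchronously or read the current states of their neighbors
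\cite{BV97,BV02,DIJM,DV}. Information agents have no private memory, and their
inputs may be arbitrarily stale. Our proofs show that a short cycle downstream of an
agent can do the work of memory, and that an acyclic neighborhood of bounded degree
cannot.

Section~\ref{sec:prelim} recalls the notions we use. Section~\ref{sec:main} begins
with the routing example, defines the model and states the theorems.
Section~\ref{sec:related} compares them with earlier work. The longer proofs are in
the appendices.

\section{Preliminaries: Information Agents, Networks and Views}\label{sec:prelim}

A set $S$ of atoms is a \emph{stable model} of a ground logic program if it is the
least model of the program's reduct with respect to $S$ \cite{GL}. An agent of
\cite{DHT} has an acyclic, possibly infinite, ground program, a set of sensed atoms
and a set of input atoms. It believes the unique stable model of its program together
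with its current facts. In a run, the environment changes finitely often, and each
agent infinitely often overwrites, without delay, the input atoms that it supplies to
each other agent. The system is \emph{stabilizing} if in every run the agents' models
eventually become constant, agree on shared atoms, and together form a stable model
of the union of all programs with the final environment.

Graphs are finite and directed, and may have loops. A link $u\to v$ means that $u$
sends to $v$. A \emph{network} is a strongly connected graph with at least one link,
and $n$ denotes its number of nodes. It is \emph{two-way} if $u\to v$ implies
$v\to u$. It has \emph{degree at most $\Delta$} if all in- and out-degrees are at
most $\Delta$.

\begin{definition}
A network \emph{has $c$-lassos} if every node starts a lasso of length at most $c$.
A class of networks \emph{has bounded lassos} if, for some $c$, all its members have
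$c$-lassos.
\end{definition}

Fix a finite set $\Obs\supseteq\{0,1\}$ of observations. An \emph{environment} $o$
assigns an observation to each node. Nodes that observe $1$ are called
\emph{sources}.

A \emph{tree} is, inductively, a pair $(a,X)$ with $a\in\Obs$ and $X$ a finite set of
trees. Trees are cut by $(a,X)|_0=(a,\emptyset)$ and
$(a,X)|_{k+1}=(a,\{\tau|_k:\tau\in X\})$. The \emph{views} of a node $v$
\cite{Ang,YK} are
\[
V_0(v)=(o(v),\emptyset),\qquad V_{k+1}(v)=\bigl(o(v),\{V_k(u):u\to v\}\bigr).
\]
Thus $V_k(v)|_i=V_i(v)$ for $i\le k$. Two nodes, possibly of different networks, are
\emph{similar} if all their views are equal. The next fact is standard \cite{Nor}.

\begin{lemma}\label{lem:views}
If $V_k$ and $V_{k+1}$ induce the same partition of the nodes of a network, then it
is the partition into similarity classes. This happens for every $k\ge n-1$.
\end{lemma}

\begin{proof}
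Each partition refines the preceding one and is determined by it. There can be at
most $n-1$ proper refinements.
\end{proof}

A \emph{query} $Q$ on a class $\mathcal C$ of networks assigns an answer $Q(G,o,v)$
to each $G\in\mathcal C$, environment $o$ and node $v$. It is \emph{invariant} if
similar nodes get equal answers. The query $\Src$, which asks whether the network
contains a source, is invariant. The \emph{base} of $(G,o,v)$ is obtained by merging
similar nodes, keeping their observations and marking the class of $v$. It is
considered up to isomorphism. The marked node is similar to $v$, so every invariant
query is a function of the base.

\section{Examples and Problem Formalization}\label{sec:main}

In the routing problem the sources are the nodes attached to a destination. Each
agent wants its distance from the nearest source, or the answer $\bot$ if there is
none.

\begin{example}\label{ex:rip}
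In plain distance vector routing a source sends $0$. Any other agent sends one more
than the least number it receives, or $\bot$ if it receives no number. If the last
source disappears, numbers can circulate and grow forever. RIP cuts them off at $16$,
and so cannot serve networks of larger diameter.
\end{example}

\begin{example}\label{ex:adaptive}
On a two-way network the sources can set the cutoff themselves. A message is $\bot$
or a triple $(d,\ell,h)$ of natural numbers. Here $d$ is the distance, $\ell$ is the
number of further hops for which the route may be passed on, and $h$ is the largest
distance reported from farther out.
\begin{itemize}
\item A source sends $(0,2h+1,h)$, where $h$ is the largest $h'$ in a received triple
$(1,\ell',h')$, or $0$ if there is none.
\item Any other agent looks at the received triples $(d',\ell',h')$ with
$\ell'\ge1$, and sends $\bot$ if there are none. Otherwise it picks one with least
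$d'$ and, subject to this, largest $\ell'$, and sets $d=d'+1$ and $\ell=\ell'-1$. It
sends $(d,\ell,h)$, where $h$ is the maximum of $d$ and the last entries of all
received triples whose first entry is $d+1$.
\end{itemize}
Only a source can raise $\ell$, so routes without a source die out. With a source,
each round trip doubles the region that is served.
\end{example}

\subsection{Problem Formalization}

\begin{definition}
A \emph{protocol} consists of a countable set $M$ of messages, a rule $F$ that maps
an observation and a finite subset of $M$ to a message, and a function that maps each
message to an answer.
\end{definition}

Every agent applies the same $F$ to its observation and the set of its current
inputs, and sends the result on all outgoing links. It has no name, no other state,
and no way to tell its links apart.

A protocol yields a system of information agents on any loop-free graph, whose links
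may be subject to failure. Let agent $v$ sense finitely many atoms. Each complete
conjunction $\mathit{Env}$ of literals over them determines an observation $a$ and
the set $U$ of in-neighbors whose links to $v$ work. For every such $\mathit{Env}$
and all $x,x_u\in M$, give $v$ the clauses
\[
\begin{array}{lcl}
\mathit{msg}(v,F(a,\{x_u:u\in U\}))&\leftarrow&\mathit{Env},\
\bigwedge_{u\in U}\neg\,\mathit{off}(v,u,x_u),\\[2pt]
\mathit{off}(v,u,x)&\leftarrow&\neg\,\mathit{msg}(u,x)\qquad(u\to v).
\end{array}
\]
This program is acyclic. Its input atoms are the $\mathit{msg}(u,x)$ with $u\to v$,
and initially exactly one of them is true for each such $u$.

\subsection{Agent Communication with Delays and Errors}

We describe what happens after the last change of the environment and of the links.
The earlier history matters only through the messages it leaves behind, and we let
these be arbitrary. If failures split a graph into disjoint networks, the results
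apply to each of them. An isolated agent is trivially at rest.

\begin{definition}\label{def:run}
A \emph{run} on a graph $G$ with environment $o$ assigns an input $\inp_{uv}(t)\in M$
to each link $u\to v$ and time $t\in\mathbb N$. The message of $v$ at time $t$ is
\[
m_v(t)=F\bigl(o(v),\{\inp_{uv}(t):u\to v\}\bigr).
\]
The only requirement is that for every time $s$ there is $s'>s$ such that
\[
\inp_{uv}(t)\in\{m_u(s),\dots,m_u(t-1)\}\quad\text{for all links $u\to v$ and all }t\ge s'.
\]
We write $s^+$ for the least such $s'$ and say that it is one \emph{round} after $s$.
A run is \emph{lock-step} if always $\inp_{uv}(t+1)=m_u(t)$.
\end{definition}

This is total asynchrony in the sense of \cite{BT}, with an arbitrary finite prefix.
It allows unbounded delay, loss, duplication, reordering and finitely many corrupted
inputs. Every suffix of a run is a run.

\subsection{Stabilization}

\begin{definition}
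A protocol \emph{stabilizes} on $(G,o)$ if in every run each $m_v(t)$ is eventually
constant. It \emph{computes} $Q$ on $\mathcal C$ if it stabilizes on $(G,o)$ for all
$G\in\mathcal C$ and all $o$, and the final message of each $v$ always has the answer
$Q(G,o,v)$.
\end{definition}

\begin{proposition}
If a protocol stabilizes on every pair $(G,o)$ that the sensed atoms can describe,
where $G$ is the graph of working links, then its system of information agents is
stabilizing in the sense of \cite{DHT}.
\end{proposition}

\begin{proof}
Agent $v$ always believes exactly one atom $\mathit{msg}(u,\cdot)$ for $u=v$ and for
each in-neighbor $u$. After the last change of the environment, its inputs on working
links satisfy Definition~\ref{def:run}. So the messages, then the inputs, and hence
the models become constant and agree. Let $S$ be the union of the final models. A
derived atom is in $S$ exactly when one of its clauses has a body true in $S$. All
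positive body atoms are sensed atoms, so $S$ is the least model of the reduct.
\end{proof}

The final messages of a run form a \emph{fixed point}, that is, an assignment $\mu$
with $\mu(v)=F(o(v),\{\mu(u):u\to v\})$. Every fixed point gives a constant run, and
alternating between two fixed points also gives a run. So a protocol that stabilizes
on $(G,o)$ has exactly one fixed point there (compare \cite{DELSZ}).

In a lock-step run on a network whose initial inputs all equal one fixed message,
$m_v(t)$ is a function of $V_t(v)$. So only invariant queries can be computed. This
would remain true with synchrony, a clean start, and only the answers required to
converge.

We begin with the routing example.

\begin{theorem}\label{thm:route}
The protocol of Example~\ref{ex:adaptive} stabilizes on every two-way network.
\begin{enumerate}
\item If there is a source, let $D$ be the largest distance from the set of sources.
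After $9D+2$ rounds all messages are constant, their first entries are the correct
distances, and all their entries are at most $2D+1$.
\item If there is no source, let $g$ bound the middle entries sent during the first
round. After $g+1$ rounds all messages are $\bot$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:route}.
\end{proof}

With one-way links a report cannot retrace its route, and the way back to a source
may be far longer than the way out. Short lassos are enough to overcome this, and for
every invariant query.

\begin{theorem}\label{thm:suff}
For every $c$ there is a protocol, with computable rule and answer function, that
computes the base on the class of all networks with $c$-lassos. Hence every invariant
query on this class is computed by a protocol with the same rule.

The final messages have size polynomial in $n+c$. A lock-step run reaches them in
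$O(g+n^2(n+c)\log 2n)$ steps, where $g$ bounds the integers in the initial inputs.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:suff}.
\end{proof}

Without a short lasso, an observation cannot spread. In the next theorem the protocol
is arbitrary. It need not be computable, and its messages may be of any size.

\begin{theorem}\label{thm:nec}
Suppose that a protocol stabilizes on a network $H$ whose in-degrees all equal
$\Delta$, when all observations are $0$. Then all agents of $H$ end with the same
message $\beta$, and there are numbers $N$ and $c$ with the following property.

Let $G$ be a network of degree at most $\Delta$, and let $x$ be a node that starts no
lasso of length at most $c$. If $x$ observes $1$ and all other nodes observe $0$, then
there is a fixed point in which all but at most $N+1$ agents send $\beta$. The
in-neighbors of $x$ are among those that send $\beta$.
\end{theorem}

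\begin{proof}
See Appendix~\ref{app:nec}.
\end{proof}

Together the two theorems give our main result.

\begin{theorem}\label{thm:main}
Let $\mathcal C$ be a class of networks of degree at most $\Delta$ that contains a
network $H$ whose in-degrees all equal $\Delta$. The following are equivalent.
\begin{enumerate}
\item Some protocol computes $\Src$ on $\mathcal C$.
\item Every invariant query on $\mathcal C$ is computed by some protocol.
\item $\mathcal C$ has bounded lassos.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:suff} gives $(3)\Rightarrow(2)$, and $(2)\Rightarrow(1)$ holds
because $\Src$ is invariant. Assume (1), and take $\beta$ and $c$ from
Theorem~\ref{thm:nec}. The answer of $\beta$ is ``no''. If some $G\in\mathcal C$ did
not have $c$-lassos, there would be a constant run on $G$ with a source in which some
agent sends $\beta$. This contradicts (1).
\end{proof}

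The hypothesis holds for every nonempty class of $\Delta$-regular networks. It holds
for any class of degree at most $\Delta$ once the loop-free complete network on
$\Delta+1$ nodes is added. Thus $\Src$ cannot be computed on all one-way rings, or on
all one-way square tori. By contrast, every invariant query can be computed on
one-way rings in which at least one link in every hundred consecutive links has been
made two-way.

The next example shows that the obstacle is the demand that messages come to rest.

\begin{example}
Let a message be a pair $(k,\ell)$ of natural numbers, with answer ``yes'' if
$\ell>0$. Each agent sets $k$ to one more than the least $k'$ received. A source sets
$\ell=k$. Any other agent sets $\ell=\max(0,\ell'-1)$ for the largest $\ell'$
received. After $i$ rounds every $k$ is at least $i$, so if there is a source, all
agents eventually keep $\ell>0$. If there is none, an upper bound on $\ell$ drops by
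one in each round until it is $0$. So the answers to $\Src$ converge on every
network, but $k$ counts to infinity. On a class as in Theorem~\ref{thm:main} with
unbounded lassos, every protocol with eventually correct answers has runs that never
come to rest.
\end{example}

The time bounds in Theorem~\ref{thm:route}(2) and Theorem~\ref{thm:suff} depend on
the old messages. For general runs some such dependence is unavoidable.

\begin{proposition}\label{prop:time}
Let $\mathcal C$ and $H$ be as in Theorem~\ref{thm:main}, with arbitrarily large
networks in $\mathcal C$, and let a protocol compute $\Src$ on $\mathcal C$. For every
$k$ there is a run on $H$ without sources in which an agent answers ``yes'' at least
$k$ rounds after the start.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:nec}.
\end{proof}

\section{Related Works and Conclusions}\label{sec:related}

The closest positive results are the universal protocols of Boldi and Vigna, which
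stabilize anonymous networks by reconstructing the base from views. They treat
synchronous networks, with a finite-state variant \cite{BV02}, and asynchronous
activation in shared memory \cite{BV97}. Devismes, Ilcinkas, Johnen and Mazoit
\cite{DIJM} make terminating synchronous algorithms silent and self-stabilizing on
two-way networks in which a node reads its neighbors' current states atomically.
Disconnection from a root can be detected in that model without a size bound
\cite{DIJ}. Di Luna and Viglietta \cite{DV} treat synchronous dynamic networks. All
these processors have memory. We take from this literature the use of views and bases
\cite{Ang,YK,Nor,BV02}. The new part of Theorem~\ref{thm:suff} is that agents without
memory bring the construction to rest despite stale and reordered inputs.

Broadcasting one message and reading a set of messages is the weakest of the models
compared by Hella et al.\ \cite{Hel}. Agents without memory are studied by Dolev et
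al.\ \cite{DELSZ}, whose message sets are finite and whose rules may depend on the
network. Convergence under total asynchrony is usually proved with nested boxes
\cite{BT,UD,DG}. A finite sequence of boxes, as in \cite{DG}, bounds the number of
rounds independently of the initial state. Proposition~\ref{prop:time} shows that no
such bound exists for our problem.

In routing, counting to infinity is prevented by diffusing computations \cite{GLA} or
sequence numbers \cite{PB}, both of which keep state. Example~\ref{ex:adaptive} uses
the familiar device of a growing hop limit, as in expanding ring search \cite{AODV}.
The principle that only a real source may supply the means for a claim to spread is
the ``power supply'' of Afek and Bremler \cite{AB}. Running copies of a protocol at
doubling scales appears in \cite{AKMPV}. We know of no earlier form of the lasso
criterion or of the argument for its necessity.

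The pessimism of \cite{DHT} thus has a precise scope. On the classes covered by
Theorem~\ref{thm:main}, anonymous information agents either can stabilize on
everything they could ever learn, or cannot reliably share a single observation.
The positive results cover the delay-free runs of \cite{DHT} as a special case. The
negative result uses delayed and reordered messages, the degree bound and the
network $H$, and we do not claim it without them. We leave open the corresponding
criteria for delay-free runs, for unbounded degree and for graphs that are not
strongly connected.

\appendix

\section{Proof of Theorem \ref{thm:route}}\label{app:route}

Suppose there is no source. From time $0^+$ on, the middle entry of each triple is
smaller than that of some earlier message. So all middle entries are at most $g$,
and after $k$ rounds they are at most $g-k$. This proves (2).

Suppose there is a source, and let $\delta(v)$ be the distance of $v$ from the
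sources. By induction on $k$, after $k$ rounds every triple sent by $v$ has
$d\ge\min(\delta(v),k)$. So after $D+1$ rounds every triple received from a node $u$
has first entry at least $\delta(u)$.

Take a path $v_0,\dots,v_L$ with $\delta(v_i)=i$. Suppose that from some later time
on, $v_0$ always has $h\ge q$, and put $q'=\min(L,2q+1)$. We claim that for
$i\le q'$, after $i$ more rounds $v_i$ always sends a triple with $d=i$ and
$\ell\ge 2q+1-i$. This is clear for $i=0$. For $i\ge1$, the node $v_i$ receives from
$v_{i-1}$ a triple with first entry $i-1$ and middle entry at least $2q+2-i\ge1$, and
it receives no smaller first entry. The claim follows.

Now $v_{q'}$ always has $h\ge q'$. This bound travels back along the path at one link
per round, so after $2q'$ rounds in all, $v_0$ always has $h\ge q'$. Starting from
$q=0$, the successive values of $q'$ are $1,3,7,\dots$, capped at $L$, and their sum
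is at most $3L$. The argument applies to all such paths at once. So after $7D+1$
rounds every $v$ always sends a triple with $d=\delta(v)$.

From then on, the entry $h$ of a node depends only on the entries $h$ of its
neighbors one step farther from the sources. These entries are therefore constant,
and at most $D$, after $D+1$ more rounds. Then $\ell$ is constant and at most $2D+1$
at the sources. Elsewhere it depends only on the entries $\ell$ of neighbors one step
nearer, so it is constant after $D$ more rounds. \qed

\section{Proof of Theorem \ref{thm:suff}}\label{app:suff}

We first construct a protocol for $\Src$, called the \emph{beacon}, and then combine
copies of it. ``Eventually'' always means ``at all sufficiently late times''.

\subsection{The beacon}

The idea is as follows. Sources issue grants, which travel a limited distance. A node
at distance $j$ needs the grants extended to distance $j+1$, so it calls on the nodes
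just downstream of it. These nodes contain a cycle, around which they raise the
lifetime of a request until it reaches a source. The source reports in its grant how
far the request has traveled, and this number caps the lifetime from then on.

There are three kinds of \emph{packets}. The first parameter of a packet is its
\emph{level}.
\[
\begin{array}{lll}
\text{packet}&\text{parameters}&\text{lifetime}\\ \hline
\grant(j,e)&j,e\in\mathbb N&j+1\\
\call(j,f)&j\ge1,\ f\in\mathbb N\cup\{\infty\}&c\\
\req(j,r)&j\ge1,\ r\in\mathbb N&r
\end{array}
\]
A message is a finite set of pairs $(p,a)$, where $p$ is a packet and the \emph{age}
$a\in\mathbb N$ is at most its lifetime. A node \emph{receives} $(p,a+1)$ if one of
its inputs contains $(p,a)$ and $a$ is less than the lifetime of $p$. Its message
consists of all pairs that it receives, together with $(p,0)$ for each packet $p$ that
it \emph{issues} by the following rules.
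\begin{description}
\item[(G)] A source issues $\grant(0,0)$. For each $j$ such that it receives a
request of level $j$, it also issues $\grant(j,e)$, where $e$ is the least age of
such a request.
\item[(C)] A non-source that receives a grant issues $\call(d,f)$. Here $d$ is the
least age of a received grant, and $f$ is the least $e$ such that $(\grant(d,e),d)$
is received, or $\infty$ if there is none.
\item[(R)] For each $j$ such that a node receives a call of level $j$, it issues
$\req(j,\min(b,1+r'))$. Here $b$ is the largest second parameter of these calls, and
$r'$ is the largest number such that $(\req(j,r'),1)$ is received, or $0$ if there is
none.
\end{description}
The answer of a message is ``yes'' if it contains a grant. Note that received pairs
have age at least $1$.

\begin{lemma}\label{lem:flood}
Fix a run, a time $s$ and $a\ge1$. From $a$ rounds after $s$ on, the following hold.
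\begin{enumerate}
\item[(a)] If $v$ receives $(p,a)$, then $p$ was issued at time $s$ or later by a node
with a walk of length $a$ to $v$.
\item[(b)] Let $\Pi$ be a set of packets of lifetime at least $a$. If a node with a
walk of length $a$ to $v$ issues some member of $\Pi$ at every time from $s$ on, then
$v$ receives $(p,a)$ for some $p\in\Pi$.
\end{enumerate}
Moreover, let $L\ge1$ bound the lifetimes in all messages up to time $s^+$.
\begin{enumerate}
\item[(c)] If from time $s$ on each node issues a fixed set of packets of one kind,
then from $L$ rounds after $s$ on each node receives a fixed set of pairs of that
kind, all involving these packets.
\end{enumerate}
\end{lemma}

\begin{proof}
From $a$ rounds after $s$ on, every input is a message sent at least $a-1$ rounds
after $s$. Parts (a) and (b) follow by induction on $a$.

In (c), a packet of the given kind that occurs in a message after time $s^+$ is either
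issued, and then it also occurs at time $s$, or copied from an earlier message. By
induction on time its lifetime is at most $L$. So (a) and (b) cover all ages that
occur. They say that $v$ receives $(p,a)$ exactly when $a$ is at most the lifetime of
$p$ and some issuer of $p$ has a walk of length $a$ to $v$.
\end{proof}

\begin{lemma}\label{lem:beacon}
The beacon computes $\Src$ on all networks with $c$-lassos. All parameters and ages
in its final messages are at most $\max(n,c)$.
\end{lemma}

\begin{proof}
If there is no source, no grant is issued. Apply Lemma~\ref{lem:flood}(c) in turn to
grants, calls and requests. Eventually all messages are empty.

Now suppose there is a source. Let $\delta(v)$ be the distance from the sources to
$v$, let $Y_j=\{v:\delta(v)=j\}$, and let $D=\max\delta<n$. By
Lemma~\ref{lem:flood}(a), eventually no node $v$ receives a grant of age less than
$\delta(v)$. We prove the following by induction on $j$.
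\begin{quote}
$P(j)$: for $1\le i\le j$, every node of $Y_i$ eventually receives a grant of age $i$.
\end{quote}
The packet $\grant(0,0)$ gives $P(1)$. Assume $P(j)$, where $1\le j\le D$. We show
that $P(j+1)$ holds and that the calls and requests issued at level $j$ become
constant.

\medskip\noindent\emph{Step 1: the variables of level $j$.}
In rule (C), eventually $d=\delta(v)$ if $1\le\delta(v)\le j$, and $d\ne j$ if
$\delta(v)>j$. So calls of level $j$ are eventually issued by exactly the nodes of
$Y_j$. For a node $z$, let $B(z)$ be the set of $y\in Y_j$ with a walk to $z$ of
length between $1$ and $c$, and let $Z=\{z:B(z)\ne\emptyset\}$. By
Lemma~\ref{lem:flood}(a,b), requests of level $j$ are eventually issued by exactly the
nodes of $Z$. For $y\in Y_j$, let $A(y)$ be the nonempty set of sources with a walk of
length $j$ to $y$.

From then on, consider these functions of time.
\begin{itemize}
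\item For a source $x$, let $e_x$ be the least age of a received request of level
$j$, or $\infty$ if there is none.
\item For $y\in Y_j$, let $f_y$ be the second parameter of its call.
\item For $z\in Z$, let $b_z$ be the value $b$ in rule (R) at level $j$, and let $r_z$
be the lifetime of the request it issues there.
\end{itemize}

\noindent\emph{Step 2: the variables converge in $\mathbb N\cup\{\infty\}$.}
Call a variable $\xi$ \emph{$i$-settled} if $\min(\xi,i)$ is eventually constant, and
write $\xi^{(i)}$ for this constant. Every variable is $0$-settled. Assume that all
$r_z$ are $i$-settled. We show that all variables are $(i+1)$-settled, using parts (a)
and (b) of Lemma~\ref{lem:flood}.

For $1\le a\le i$, each condition $r_z\ge a$ is eventually true or eventually false.
So eventually $x$ receives a request of level $j$ and age $a$ exactly when some
$z\in Z$ with $r_z^{(i)}\ge a$ has a walk of length $a$ to $x$. These facts determine
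$\min(e_x,i+1)$, so $e_x$ is $(i+1)$-settled.

Put $\bar e=\min_{x\in A(y)}e_x^{(i+1)}$. By (a), eventually $f_y\ge\bar e$. If
$\bar e\le i$, some $x\in A(y)$ eventually issues $\grant(j,\bar e)$, and (b) gives
$f_y=\bar e$. In either case $f_y^{(i+1)}$ exists and equals $\bar e$.

Put $\bar f=\max_{y\in B(z)}f_y^{(i+1)}$. By (a), eventually every $\call(j,f)$
received by $z$ has $\min(f,i+1)\le\bar f$. By (b), applied to the set of calls of
level $j$ for which equality holds, $z$ receives one of those. So
$b_z^{(i+1)}=\bar f$.

Finally, rule (R) gives, with $\max\emptyset=0$,
\[
r_z^{(i+1)}=\min\Bigl(b_z^{(i+1)},\ 1+\max_{u\in Z,\ u\to z}r_u^{(i)}\Bigr).
\]

So each variable $\xi$ has a limit $\xi^*\in\mathbb N\cup\{\infty\}$, and it
eventually equals $\xi^*$ if $\xi^*$ is finite. Letting $i$ grow, we obtain
\begin{align}
e_x^*&=\min\{a\ge1:\text{some $z\in Z$ with $r_z^*\ge a$ has a walk of length $a$ to }x\},\label{eq:e}\\
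f_y^*&=\min_{x\in A(y)}e_x^*,\qquad b_z^*=\max_{y\in B(z)}f_y^*,\label{eq:f}\\
r_z^*&=\min\Bigl(b_z^*,\ 1+\max_{u\in Z,\ u\to z}r_u^*\Bigr),\label{eq:r}
\end{align}
where $\min\emptyset=\infty$.

\medskip\noindent\emph{Step 3: the limits $f_y^*$, $b_z^*$ and $r_z^*$ are at most $n$.}
Suppose $f_y^*=\infty$. Take a lasso $y=v_0,v_1,\dots,v_q$ with $q\le c$ and
$v_p=v_q$ for some $p<q$. The nodes $v_{p+1},\dots,v_q$ form a closed walk, and each
such node $z$ has $y\in B(z)$. By \eqref{eq:f} they all have $b_z^*=\infty$. By
\eqref{eq:r}, the value $r^*$ at each of them is at least one more than at its
predecessor on the closed walk. So $r^*=\infty$ on this walk. The network is strongly
connected, so \eqref{eq:e} makes every $e_x^*$ finite. Then $f_y^*$ is finite by
\eqref{eq:f}, a contradiction.

A finite $e_x^*$ is at most $n$, because the walk in \eqref{eq:e} can be replaced by a
shortest walk of positive length with the same ends. Hence all $f_y^*$, $b_z^*$ and
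$r_z^*$ are at most $n$, and the calls and requests issued at level $j$ become
constant.

For each $y\in Y_j$, some source in $A(y)$ eventually issues $\grant(j,f_y^*)$, whose
lifetime is $j+1$. Every node of $Y_{j+1}$ has an in-neighbor in $Y_j$. So
Lemma~\ref{lem:flood}(b) gives $P(j+1)$.

\medskip\noindent\emph{Step 4: conclusion.}
After the induction, every non-source $v$ issues one fixed call, of level
$\delta(v)$. After $c$ more rounds only calls of levels $1,\dots,D$ are received, so
all issued requests are constant. By Lemma~\ref{lem:flood}(c) the received calls and
requests become constant. Then the issued grants are constant, and by the same lemma
the received grants become constant too. Every final message contains a grant. The
final levels are less than $n$, the other parameters are at most $n$, and the
lifetimes are at most $\max(n,c)$.
\end{proof}

\begin{lemma}\label{lem:time}
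On a network with $c$-lassos and a source, all answers of the beacon are ``yes'' from
$O(n^2(n+c))$ rounds after the start on. On any network with $c$-lassos, a lock-step
run becomes constant within $O(g+n^2(n+c))$ steps, where $g$ bounds the integers in
the initial inputs.
\end{lemma}

\begin{proof}
A variable with limit at most $n$ is constant as soon as its minimum with $n+1$ is.
So each of the fewer than $n$ levels is complete after $n+1$ passes through Step~2.
Each pass takes $O(n+c)$ rounds, since it uses Lemma~\ref{lem:flood}(a,b) only for
ages at most $n+c$. This proves the first claim.

What remains, with or without a source, is at most three uses of
Lemma~\ref{lem:flood}(c) and $c$ further rounds. In a lock-step run the rules raise
the maximum of $c$ and all finite parameters and lifetimes by at most one per step.
So a use of (c) at time $s$ takes $O(g+c+s)$ steps.
\end{proof}

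\subsection{From the beacon to the base}

Stage $j$ works with $k=2^j$ and $K=2k+2$. For a tree $w$, let $T_r(w)$ be the set of
all $\tau|_{k+1}$, where $\tau$ is a subtree of $w$ rooted at depth at most $r$. Call
$w$ \emph{closed} at stage $j$ if $T_{k+1}(w)=T_k(w)$ and the map
$\tau\mapsto\tau|_k$ is injective on $T_k(w)$. For $r\le k+1$ we have
\begin{equation}\label{eq:table}
T_r(V_K(v))=\{V_{k+1}(u):u\text{ has a walk of length at most $r$ to }v\}.
\end{equation}

\begin{lemma}\label{lem:closed}
If $V_K(v)$ is closed for all nodes $v$, then the base of each $v$ can be read off
from $V_K(v)$. If $k\ge n$, then $V_K(v)$ is closed for all $v$.
\end{lemma}

\begin{proof}
Assume that all these views are closed. For a link $u\to v$, \eqref{eq:table} gives
\[
T_k(V_K(u))\subseteq T_{k+1}(V_K(v))=T_k(V_K(v)).
\]
By strong connectivity all the sets $T_k(V_K(v))$ are equal. So each of them is the
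set $T$ of the views $V_{k+1}(u)$ of all nodes $u$. By injectivity and
Lemma~\ref{lem:views}, both $V_k$ and $V_{k+1}$ identify similarity classes. The base
therefore has node set $T$. A member $(a,X)$ of $T$ has observation $a$, and its
in-neighbors are the $\tau\in T$ with $\tau|_k\in X$. The marked node is
$V_K(v)|_{k+1}$.

The second claim follows from \eqref{eq:table} and Lemma~\ref{lem:views}.
\end{proof}

A message of the full protocol is a finite nonempty sequence of pairs $(w_j,m_j)$,
$j=0,1,\dots$, where $w_j$ is a tree and $m_j$ is a beacon message. A node $v$ builds
its message stage by stage. At stage $j$ it uses those of its inputs that have a
stage $j$.
\begin{enumerate}
\item It sets $w_j=(o(v),X)|_K$, where $X$ is the set of their stage $j$ trees.
\item It applies the beacon rule to their stage $j$ beacon messages to get $m_j$. In
doing so it acts as a source exactly when $w_j$ is not closed.
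\item If the answer of $m_j$ is ``no'', the message ends here. Otherwise the node
goes on to stage $j+1$.
\end{enumerate}
If no input has a stage $j$, then $w_j=(o(v),\emptyset)$ is closed and $m_j$ is
empty. So the construction ends. The answer of the message is the base read off from
its last tree as in Lemma~\ref{lem:closed}, or a default value if this fails.

Let $J$ be the least stage at which the true views $V_K(v)$ of all nodes are closed.
By Lemma~\ref{lem:closed}, $2^J<2n$. Suppose that $j\le J$ and that eventually all
messages have a stage $j$, as is the case for $j=0$. One round later all inputs have a
stage $j$. After $i\le K$ further rounds $w_j|_i=V_i(v)$ at every $v$, by induction on
$i$. So eventually $w_j=V_K(v)$, and from then on the components $m_j$ form a run of
the beacon with a fixed set of sources. By Lemma~\ref{lem:beacon} they become
constant.

If $j<J$, this run has a source, so eventually all messages have a stage $j+1$. If
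$j=J$, it has none, so eventually all messages end at stage $J$. By induction the
protocol stabilizes, and by Lemma~\ref{lem:closed} its answers are correct.

There are $O(\log 2n)$ final stages. Each final beacon message has $O(n^2(n+c))$
pairs. Each final tree has at most $n(K+1)=O(n^2)$ distinct subtrees, so it has
polynomial size when equal subtrees are stored once.

By the first part of Lemma~\ref{lem:time}, stages $0,\dots,J$ are present everywhere,
with their correct trees, after $O(n^2(n+c)\log 2n)$ rounds. In a lock-step run the
beacon numbers meanwhile grow by at most one per step, whichever nodes act as sources.
The second part of Lemma~\ref{lem:time}, applied to all these stages at once, gives
the stated time bound. \qed

\section{Proofs of Theorem \ref{thm:nec} and Proposition \ref{prop:time}}\label{app:nec}

Write $\varphi(X)=F(0,X)$, and call a set $X$ of messages \emph{admissible} if
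$1\le|X|\le\Delta$. Let $X_0,X_1,\dots$ be admissible sets. At time $t$, fill the
$\Delta$ inputs of every node of $H$ with the elements of $X_t$, repeating some if
necessary. With all observations $0$, every node then sends $\varphi(X_t)$. This is a
run provided that
\begin{equation}\label{eq:run}
\text{for every $s$, eventually }X_t\subseteq\{\varphi(X_s),\dots,\varphi(X_{t-1})\}.
\end{equation}
The choice $X_{t+1}=\{\varphi(X_t)\}$ satisfies \eqref{eq:run}. Since the protocol
stabilizes on $H$, we get a message $\beta$ with $\varphi(\{\beta\})=\beta$. The fixed
point on $H$ is unique, so in every run all agents of $H$ end with $\beta$.

The plan is to turn stabilization on $H$ into a well-founded relation on finite sets
of messages, and to use induction along it to bound how far a disturbance spreads in
an acyclic graph.

For a finite set $W$ of messages, define
\begin{align*}
\Gen_1(W)&=\{\varphi(X):X\subseteq W\cup\{\beta\}\text{ admissible}\},\\
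\Gen_{k+1}(W)&=\Gen_1(W\cup\Gen_k(W)).
\end{align*}
These sets are finite, contain $\beta$ and increase with $k$. Write $W\succ W'$ if
$W\not\subseteq\{\beta\}$ and $W'=\Gen_k(W)$ for some $k\ge1$.

\begin{lemma}\label{lem:wf}
There is no infinite chain $W_0\succ W_1\succ\cdots$.
\end{lemma}

\begin{proof}
Suppose there is one, with $W_{i+1}=\Gen_{k_i}(W_i)$. We build a sequence $(X_t)$ in
finite phases. Phase $i$ lists all admissible subsets of $W_i\cup\{\beta\}$, and then,
for $k=1,\dots,k_i-1$ in turn, all admissible subsets of $W_i\cup\Gen_k(W_i)$. It
sends every member of $W_{i+1}$.

For $i\ge1$, every message used in phase $i$ was sent in phase $i-1$ or earlier in
phase $i$. So \eqref{eq:run} holds. But each $W_{i+1}$ contains both $\beta$ and
another message, so this run on $H$ never becomes constant.
\end{proof}

A \emph{circuit} is a finite acyclic graph of gates. Each gate has between $1$ and
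$\Delta$ incoming wires and at most $\Delta$ outgoing wires. An incoming wire either
carries the value of another gate or is \emph{external} and carries a given message.
The value of a gate is $\varphi$ of the set of its incoming values. A gate is
\emph{active} if its value is not $\beta$. In a \emph{$(W,p)$-circuit}, at most $p$
external wires carry messages other than $\beta$, and those messages lie in $W$.

\begin{lemma}\label{lem:circuit}
For every finite $W$ and every $p$ there is a number $N(W,p)$ such that no
$(W,p)$-circuit has more than $N(W,p)$ active gates.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:wf} we may use induction on $W$ along $\succ$, for all $p$ at once.
If $W\subseteq\{\beta\}$, no gate is active. Otherwise $N(\Gen_k(W),p')$ exists for
all $k\ge1$ and all $p'$. Define
\[
N_1=1,\qquad N_{i+1}=N_i+N\bigl(\Gen_{N_i}(W),\Delta N_i\bigr)+1.
\]
These numbers do not depend on any circuit.

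Take a $(W,p)$-circuit and list its gates in a topological order. By induction on
$k$, the value of the $k$th active gate lies in $\Gen_k(W)$. Let $v_1,\dots,v_q$,
where $q\le p$, be the gates with an external wire that does not carry $\beta$, in
the order of the list. If $q=0$, no gate is active. We claim that at most $N_i$ gates
up to and including $v_i$ are active. No gate before $v_1$ is active, which gives the
case $i=1$.

Assume the claim for $i$. Consider the gates strictly between $v_i$ and $v_{i+1}$, or
all gates after $v_i$ if $i=q$. They form a circuit, in which wires from earlier gates
count as external. Any of its external wires that does not carry $\beta$ comes from an
active gate no later than $v_i$. There are at most $\Delta N_i$ such wires, and their
messages lie in $\Gen_{N_i}(W)$. So this circuit has at most
$N(\Gen_{N_i}(W),\Delta N_i)$ active gates.

This proves the claim for $i+1$ when $i<q$, and it bounds the total by $N_{q+1}$ when
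$i=q$. We may take $N(W,p)=N_{p+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:nec}]
Put
\[
\sigma=F(1,\{\beta\}),\qquad N=N(\{\sigma\},\Delta),\qquad c=\sum_{i=0}^{N+1}\Delta^i.
\]
Let $G$ and $x$ be as in the theorem, and let $B$ be the set of nodes reachable from
$x$ in at most $N+1$ steps. Then $|B|\le c$, and every node of $B$ is reachable from
$x$ inside $B$. If the subgraph induced by $B$ had a cycle, some walk from $x$ inside
$B$ would repeat a node within $|B|$ steps. So this subgraph is acyclic. In
particular, no in-neighbor of $x$ lies in $B$.

Regard $B\setminus\{x\}$ as a circuit, in which links from $x$ carry $\sigma$ and
links from outside $B$ carry $\beta$. It is a $(\{\sigma\},\Delta)$-circuit, so it has
at most $N$ active gates. Let $\mu$ give each gate its value, give $\sigma$ to $x$,
and give $\beta$ to all nodes outside $B$.

Since $\varphi(\{\beta\})=\beta$, each active gate has an in-neighbor that is either
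$x$ or active. Following such links backwards visits distinct active gates until it
reaches $x$. So every active gate is within distance $N$ of $x$, and all out-neighbors
of $x$ and of active gates lie in $B$.

Hence every node outside $B$ has the input set $\{\beta\}$ and sends $\beta$. The
node $x$ has the input set $\{\beta\}$ and sends $\sigma$. The gates satisfy their
equations by construction. Thus $\mu$ is the required fixed point.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:time}]
Degrees are bounded, so some $G\in\mathcal C$ has a node at distance more than $k$
from some node $x$. Let $x$ observe $1$ and all other nodes observe $0$. Let $\mu$ be
the fixed point. All its messages have the answer ``yes''.

Let $W_0$ be the set of these messages, and put
$W_{i+1}=\{\varphi(X):X\subseteq W_i\text{ admissible}\}$. By induction on $i$, the
set $W_i$ contains $\mu(v)$ for every $v$ at distance at least $i$ from $x$.

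On $H$, let phase $i=0,1,\dots$ list all admissible subsets of $W_i$. Each phase after
the first uses only messages sent in the preceding phase. So this is a run, and phase
$k$ begins at least $k$ rounds after the start. That phase sends all of $W_{k+1}$,
which contains a message with the answer ``yes''.
\end{proof}

\end{document}
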